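\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\hat\varepsilon}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf False Discovery Rate Control for the TREX and Other Knockoff Statistics under Heteroscedastic, Clustered, and Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed-design knockoff filter turns regression methods such as the lasso and the TREX into selection rules that control the false discovery rate (FDR). Its theory assumes independent Gaussian errors with a common variance. This paper removes all three parts of that assumption. We randomize the response using the sandwich covariance estimator and then run the usual filter with any statistic admitted by \citet{Bien}. We prove that (i) the FDR is controlled in finite samples whenever the leverages are below a constant and the errors are sign-symmetric, with no moment conditions, arbitrary heteroscedasticity, and arbitrary dependence within known clusters; (ii) for unclustered data in general position, this only requires the sample size $n$ to exceed a constant multiple of the dimension $p$; and (iii) under a Lindeberg-type condition that allows $p=o(n/\log^3n)$, symmetry is asymptotically unnecessary, and Lipschitz statistics attain the power that they have under Gaussian noise. The proofs rest on a stability bound for the filter that contains the Gaussian theorem as a special case.
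\end{abstract}

\section{Introduction}

The knockoff filter \citep{BC} is a standard tool for selecting variables in the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\eps,
\end{equation}
where $X\in\R^{n\times p}$ is a fixed matrix of rank $p$. Much of its appeal is that the analyst may rank the features by almost any method. \citet[Theorem~4.1]{Bien} widened this freedom to statistics that also depend on $\|Y\|_2$. Their motivation was the TREX \citep{LM},
$$
\min_{\beta\in\R^p}\left\{\frac{\|Y-X\beta\|_2^2}{\|X^\top(Y-X\beta)\|_\infty}+\phi\|\beta\|_1\right\},
$$
an estimator designed for noise of unknown distribution. Their theorem, however, assumes $\eps\sim\N(0,\sigma^2I)$, and they examine heteroscedastic and correlated noise only by simulation.

Later improvements of the fixed-design filter, such as that of \citet{Luo}, keep the Gaussian assumption. Model-X knockoffs \citep{MX} and their robust versions \citep{BCS,Fan} allow general noise, but they need a random design whose law is at least approximately known. For fixed designs, there are permutation and sign-change tests of a single hypothesis \citep{Canay,LB,LZZ}, and there is asymptotic theory for the Benjamini--Hochberg procedure \citep{Belloni}. These do not provide the joint sign symmetry that a knockoff statistic needs. We know of no finite-sample guarantee for general fixed-design knockoff statistics under unknown heteroscedasticity, even for Gaussian errors.

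The difficulty is that an arbitrary statistic can exploit any feature of the joint law of the least-squares coefficients. One might try to show that this law is close to Gaussian in total variation, but that is false in high dimensions. In a one-way layout with bounded skewed errors, for instance, the sum of the cubed group means detects non-normality once $p^2\gg n$. We show that the filter needs much less: it is enough that the noise be nearly Gaussian in \emph{one direction at a time}, conditionally on all other directions. We then show that this property can be created, without knowing the error law, by adding Gaussian noise whose covariance complements the sandwich estimator. Completing a \emph{known} covariance with added noise underlies the whitening view of knockoffs \citep{LF}, and \citet{TT} use randomized responses for selective inference with non-Gaussian data. Here the covariance is estimated from the same errors that it is meant to correct, and handling this dependence is the main technical task.

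In Section~\ref{sec:proposal}, we state the stability bound and the procedure. In Section~\ref{sec:theory}, we give our main result: the inequality of \citet{Bien}, and its counterpart for the ordinary FDR, hold for every sign-symmetric error law. We then show that the randomization is asymptotically harmless. Section~\ref{sec:discussion} describes the limitations of these results.

\section{Main Proposal}\label{sec:proposal}

\subsection{Background on the Knockoff Filter}

Fix $\tilde X\in\R^{n\times p}$ with $\tilde X^\top\tilde X=X^\top X$ and $X^\top X-X^\top\tilde X$ diagonal. Throughout, $W=W(Y)\in\R^p$ is a measurable statistic with the two properties required by \citet{Bien}. The first is \emph{antisymmetry}: exchanging the columns $X_j$ and $\tilde X_j$ negates $W_j$ and leaves the other entries unchanged. The second is \emph{generalized sufficiency}:
$$
W=f\big([X\,\tilde X]^\top[X\,\tilde X],\ [X\,\tilde X]^\top Y,\ \|Y\|_2\big).
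$$
Examples include their two TREX statistics and the usual statistics based on the lasso and the square-root lasso.

The filter with level $q_0$ and offset $c\in\{0,1\}$ selects $\hat S=\{j:W_j\ge T\}$, where $T$ is the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ such that
\begin{equation}\label{eq:threshold}
c+\#\{j:W_j\le-t\}\le q_0\max(\#\{j:W_j\ge t\},1),
\end{equation}
and $T=\infty$ if there is none. For a target $q\in(0,1]$ and $\mathcal H_0=\{j:\beta_j=0\}$, we measure the error of the filter with offset $c$ by $\FDP_c$, where
$$
\FDP_0=\frac{|\hat S\cap\mathcal H_0|}{|\hat S|+q^{-1}},\qquad
\FDP_1=\frac{|\hat S\cap\mathcal H_0|}{\max(|\hat S|,1)}.
$$
Thus $\E[\FDP_1]$ is the FDR. Theorem~4.1 of \citet{Bien} states that $\E[\FDP_0]\le q$ when $q_0=q$ and $\eps\sim\N(0,\sigma^2I)$.

\subsection{How Much Normality the Filter Needs}

Some assumption on the noise is needed, even when $n/p$ is very large. Divide the rows into $2p$ equal groups, and let the columns of $[X\,\tilde X]$ be the normalized group indicators. Take $\beta=0$ and independent Gaussian errors with variance $1$ in the first $p$ groups and $\eta^2$ in the others. The statistics $W_j=|X_j^\top Y|-|\tilde X_j^\top Y|$ are then independent, and each is negative with probability $(2/\pi)\arctan\eta$. If this is less than $q/(1+q)$, then \eqref{eq:threshold} with $q_0=q$ holds at the smallest candidate $t$ with probability tending to one as $p\to\infty$. Hence $\E[\FDP_c]\to1$ for both offsets.

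The following condition measures non-normality through Stein's identity. We write $\partial_u$ for the derivative in direction $u$.

\begin{definition}
Let $r\ge2$ and $r'=r/(r-1)$. An integrable random vector $Z\in\R^n$ with a Lebesgue density obeys the {\em directional Stein property} $S(r,a_1,a_2)$ if
$$
\big|\E[(u^\top Z)H(Z)-\partial_uH(Z)]\big|\le a_1\|H(Z)\|_{L^{r'}}+a_2\sup|H|
$$
for every unit vector $u$ and every bounded $C^1$ function $H:\R^n\to\R$ with bounded gradient.
\end{definition}

\begin{theorem}\label{t:stable}
Let $0<q_0\le q\le1$ and $\bar q=q(1+q_0)/(1+q)$. Apply the filter at level $q_0$ to $X\beta+tZ$, where $t>0$ is constant and $Z$ obeys $S(r,a_1,a_2)$ with $r\ge\log(2p/q)$. Then, for $c\in\{0,1\}$,
$$
\E[\FDP_c]\le(\bar q+\pi p\,a_2)\exp\big(\pi e\sqrt r\,a_1\big).
$$
\end{theorem}

\noindent The proof is in Appendix~\ref{a:stable}. A standard Gaussian vector has $a_1=a_2=0$, so taking $q_0=q$ recovers the theorem of \citet{Bien}. The important feature is that $a_1$ need only be small relative to $(\log p)^{-1/2}$.

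\subsection{Proposed Sandwich Knockoff Filter}

Partition the observations into known clusters, and let $\Pi_i$ be the coordinate projection onto cluster $i$. Unclustered data correspond to clusters of size one. Let $P=X(X^\top X)^{-1}X^\top$ and $\res=(I-P)Y$. For $x\in\R^n$, define
$$
\Sigma(x)=\sum_i(P\Pi_ix)(P\Pi_ix)^\top,\qquad
\nu(x)=\|\Sigma(x)\|_\op^{1/2},\qquad
\|x\|_*=\max_i\|\Pi_ix\|_2 .
$$
The matrix $\Sigma(\res)$ is the sandwich estimator of the covariance of $PY$ \citep{White,LZ}. The design enters our analysis through the largest cluster leverage,
$$
h=\max_i\operatorname{trace}(\Pi_iP)\ge p/n .
$$
For a tolerance $\delta\in(0,q)$, set
\begin{equation}\label{eq:constants}
\ell=\log\frac{32n^3}{q\delta},\qquad
\Lambda=\frac{3000\,\ell^{3/2}}{\delta},\qquad
\zeta=\delta+\frac1\ell+\frac8\delta\log\big(1+5\sqrt{2h\ell}\big).
\end{equation}

\begin{algorithm}[ht]
\caption{The sandwich knockoff filter.}\label{alg}
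\begin{algorithmic}[1]
\STATE Compute $\hat\tau=\nu(\res)+\Lambda\sqrt h\,\|\res\|_*$.
\STATE Draw an independent standard exponential $\xi$ and set $\tau=\hat\tau\exp(\zeta\xi)$.
\STATE Draw $Y^\circ\sim\N\big(PY,\ \tau^2I-\Sigma(\res)\big)$.
\STATE Apply the filter with level $q_0=q-\delta$ and offset $c$ to $W(Y^\circ)$.
\end{algorithmic}
\end{algorithm}

Step~3 of Algorithm~\ref{alg} raises the estimated noise covariance to $\tau^2I$. The second term of $\hat\tau$ leaves enough Gaussian noise to smooth out the most influential cluster. Step~2 hides the small amount of information that $\hat\tau$ carries about the signs of the errors, in the manner of a privacy mechanism \citep{Dwork}. The knockoff matrix and the statistic are unchanged, and the statistic is computed only once.

\section{Theoretical Justification}\label{sec:theory}

\subsection{Finite-Sample Control}

\begin{definition}
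The noise obeys the {\em sign-symmetry property} if $\sum_is_i\Pi_i\eps$ has the same law as $\eps$ for every choice of signs $s_i\in\{\pm1\}$.
\end{definition}

\noindent This holds whenever the clusters are independent and each $\Pi_i\eps$ has the law of $-\Pi_i\eps$. These laws may differ, may depend on $X$, may be discrete, and need not have any moments. The definition also allows dependence between the magnitudes of different clusters.

\begin{theorem}\label{t:main}
Let $0<\delta<q\le1$, and suppose that
\begin{equation}\label{eq:leverage}
8h\log\frac{32}{q\delta}\le1 .
\end{equation}
For every antisymmetric statistic with the generalized sufficiency property, every $\beta$, and every sign-symmetric noise law, Algorithm~\ref{alg} satisfies
$$
\E\left[\frac{|\hat S\cap\mathcal H_0|}{|\hat S|+q^{-1}}\right]\le q\quad\text{if }c=0,
\qquad
\E\left[\frac{|\hat S\cap\mathcal H_0|}{\max(|\hat S|,1)}\right]\le q\quad\text{if }c=1 .
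$$
\end{theorem}

\noindent The proof is in Appendix~\ref{a:main}. Condition~\eqref{eq:leverage} can be checked from $X$ alone. It implies $n>2p$, so knockoffs exist. Since the theorem allows any heteroscedasticity, we may also rescale the rows to equalize the leverages. The required sample size is then within a constant factor of the $2p$ used in the Gaussian theory.

\begin{corollary}\label{c:forster}
Suppose that the clusters have size one, that every $p$ rows of $X$ are linearly independent, and that $n\ge8p\log\{32/(q\delta)\}$. There is a positive diagonal matrix $D$, depending only on $X$, such that Algorithm~\ref{alg} applied to $(DX,DY)$ satisfies the conclusions of Theorem~\ref{t:main}.
\end{corollary}

In finite samples, symmetry cannot be weakened to zero mean, by the argument of \citet{BS}. Adding a distant atom of tiny mass to each marginal turns any law with independent integrable coordinates into one with mean zero. A procedure that controlled the FDR for all independent mean-zero errors would therefore make a selection with probability at most $q$, whatever the value of $\beta$. In contrast, the law of $Y^\circ-X\beta$ does not depend on $\beta$, so strong signals remain detectable by Algorithm~\ref{alg} under every noise law.

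\subsection{Skewed Noise and Statistical Power}

We now fix $q$ and let $n\to\infty$. All other quantities may vary with $n$. Symmetry is no longer assumed.

\begin{theorem}\label{t:asymp}
Let the $\Pi_i\eps$ be independent with mean zero and finite covariance, and let $\sigma^2=\|\operatorname{Cov}(P\eps)\|_\op>0$. Suppose that $\delta\to0$ and that, for some sequence $K>0$,
\begin{equation}\label{eq:lindeberg}
\sum_i\E\big[\|\Pi_i\eps\|_2^2\,\one\{\|\Pi_i\eps\|_2>K\}\big]=o(K^2),
\qquad
\vartheta:=\frac{hK^2\log^3n}{\delta^4\sigma^2}\to0 .
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} has $\E[\FDP_c]\le q+o(1)$, uniformly over $\beta$, $\tilde X$ and $W$.
\item[(b)] One can couple $Y^\circ$ with $g\sim\N(0,I)$ and a scalar $\tau'$ independent of $g$, such that $\tau'/\sigma\to1$ in probability and
$$
\|Y^\circ-(X\beta+\tau'g)\|_2=o_P(\sigma\sqrt p).
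$$
If in addition $p^2\vartheta\to0$, then $Y^\circ=X\beta+\tau'g$ with probability tending to one.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{a:asymp}. The algorithm uses neither $K$ nor $\sigma$. For uncorrelated errors with a common variance, $\sigma^2$ is that variance. In general, it is the smallest variance at which $P\eps$ can be made white by adding independent noise.

To interpret \eqref{eq:lindeberg}, take clusters of bounded size and $h=O(p/n)$, and let $\delta\to0$ slowly. The condition then holds if
\begin{itemize}
\item the $\eps_i/\sigma$ are uniformly bounded and $p\log^3n=o(n)$;
\item they are uniformly sub-Gaussian and $p\log^4n=o(n)$; or
\item they have bounded moments of order $k>2$ and $p\log^3n=o(n^{1-2/k})$.
\end{itemize}

When $p^2\vartheta\to0$, part~(b) shows that every statistic, including those based on the TREX, behaves as it would under white Gaussian noise of level $(1+o_P(1))\sigma$. For Lipschitz statistics, the comparison extends to the whole range \eqref{eq:lindeberg}.

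\begin{corollary}\label{c:power}
In Theorem~\ref{t:asymp}, let $\sigma=1$ and $p\to\infty$. Suppose that $\|W(y)-W(y')\|_2\le C\|Q(y-y')\|_2$, where $C$ is constant and $Q$ projects onto the span of $[X\,\tilde X]$. Suppose also that, under $\N(0,I)$ noise and for each $t>0$,
$$
\frac{\#\{j:W_j\ge t\}}p,\qquad\frac{\#\{j:W_j\le-t\}}p,\qquad\frac{\#\{j\notin\mathcal H_0:W_j\ge t\}}p
$$
converge in probability to continuous functions $G_+(t)$, $G_-(t)$ and $G_1(t)$. Then, under the actual noise, Algorithm~\ref{alg} satisfies
$$
|\hat S\setminus\mathcal H_0|/p\ \ge\ \sup\{G_1(t):t>0,\ G_-(t)<qG_+(t)\}-o_P(1).
$$
\end{corollary}

\noindent The supremum is the usual threshold-crossing formula for the limiting power of the Gaussian filter at level $q$ \citep[compare][]{WBC}. The Lipschitz condition holds for least-squares and fixed-penalty lasso coefficient differences when the eigenvalues of $[X\,\tilde X]^\top[X\,\tilde X]$ are bounded away from zero.

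\section{Discussion}\label{sec:discussion}

We have shown that the freedom to choose any knockoff statistic does not depend on white Gaussian noise. A single procedure controls the FDR in finite samples for all sign-symmetric errors, is asymptotically valid for skewed errors, and approaches the Gaussian filter for $p$ up to $n$ divided by logarithmic factors.

These results have three limitations. First, the constants in \eqref{eq:constants} were chosen for ease of proof and are far too conservative for moderate samples. Second, the procedure starts from least squares, so under very heavy tails it remains valid but may have little power. Third, our error guarantees cover the TREX in full, but our power comparison for it requires $p^2\vartheta\to0$, since the TREX statistics need not be Lipschitz. Sharper calibration and a robust initial fit are natural next steps.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

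\section{Proof of Theorem~\ref{t:stable}}\label{a:stable}

For $w\in\R^p$, let $w^j$ be $w$ with its $j$th entry negated. Let $f_j(w)$ be $\one\{j\in\hat S(w)\}$ divided by the denominator of $\FDP_c$, so that $\FDP_c=\sum_{j\in\mathcal H_0}f_j(W)$. The first lemma is the leave-one-out argument of \citet{BCS}.

\begin{lemma}\label{l:loo}
For every $w\in\R^p$, we have $\sum_{j=1}^pf_j(w^j)\le\bar q$.
\end{lemma}

\begin{proof}
Let $J=\{j:j\in\hat S(w^j)\}$, which we may assume nonempty. Take $j,k\in J$ with $t:=T(w^j)\le T(w^k)$. Then $w_j\le-t$ and $w_k\le-t$, so $w^j$ and $w^k$ give the same counts in \eqref{eq:threshold} at $t$. Hence $T(w^k)=t$. All $j\in J$ therefore share one threshold $t$ and one selection size $R=1+\#\{k:w_k\ge t\}$. By \eqref{eq:threshold},
$$
|J|\le\#\{k:w_k\le-t\}\le1-c+q_0R .
$$
For $c=1$, the sum is $|J|/R\le q_0\le\bar q$. For $c=0$, it is at most $q(1+q_0R)/(1+qR)$, which is nonincreasing in $R$ and equals $\bar q$ at $R=1$.
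\end{proof}

The second lemma uses the Gaussian rotation of Maurey and Pisier \citep{Pisier} in a single direction. For a unit vector $u$ and an independent $g\sim\N(0,1)$, put
$$
z_{u,\theta}=z+\{(\cos\theta-1)u^\top z+g\sin\theta\}u .
$$

\begin{lemma}\label{l:rotate}
Let $Z$ obey $S(r,a_1,a_2)$, and let $F:\R^n\to[0,1]$ be smooth with bounded derivatives. Then $m(\theta)=\E F(Z_{u,\theta})$ satisfies
$$
|m'(\theta)|\le\sqrt r\,a_1\,m(\theta)^{1-1/r}+a_2 .
$$
\end{lemma}

\begin{proof}
Let $H(z)=\E[gF(z_{u,\theta})]$. Gaussian integration by parts and direct differentiation give, respectively,
$$
H(z)=\sin\theta\;\E[(\partial_uF)(z_{u,\theta})],\qquad
\partial_uH(z)=\cos\theta\;\E[g\,(\partial_uF)(z_{u,\theta})].
$$
Consequently,
$$
m'(\theta)=\E\big[(g\cos\theta-u^\top Z\sin\theta)(\partial_uF)(Z_{u,\theta})\big]=\E[\partial_uH(Z)-(u^\top Z)H(Z)].
$$
We have $|H|\le1$. H\"older's inequality, together with $\|g\|_{L^r}\le\sqrt r$ and $F^{r'}\le F$, gives $\|H(Z)\|_{L^{r'}}\le\sqrt r\,m(\theta)^{1/r'}$. Now apply the Stein property.
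\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:stable}]
If $X_j=\tilde X_j$, then $W_j=0$ and $j$ is never selected. Sums below run over the remaining $j\in\mathcal H_0$. For such $j$, let $u_j$ be the unit vector along $X_j-\tilde X_j$, and let $R_j=I-2u_ju_j^\top$. By the knockoff identities, $R_j$ exchanges $X_j$ and $\tilde X_j$ and fixes all other columns of $[X\,\tilde X]$. It also preserves norms. The two properties of $W$ therefore give
\begin{equation}\label{eq:reflect}
W(R_jy)=W(y)^j,\qquad\text{while}\qquad R_jX\beta=X\beta .
\end{equation}
Set $F_j(z)=f_j(W(X\beta+tz))\in[0,1]$. By \eqref{eq:reflect} and Lemma~\ref{l:loo},
\begin{equation}\label{eq:budget}
\sum_jF_j(R_jz)\le\bar q\quad\text{for all }z .
\end{equation}
Convolving each $F_j$ with $\N(0,s^2I)$ preserves \eqref{eq:budget}, and the convolutions converge almost everywhere to $F_j$ as $s\to0$. Since $Z$ has a density, we may assume that the $F_j$ are smooth with bounded derivatives.

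Let $M(\theta)=\sum_j\E F_j(Z_{u_j,\theta})$ and $M_+=\max(M,\bar q)$. We must bound $M(0)$, and \eqref{eq:budget} gives $M(\pi)\le\bar q$. By Lemma~\ref{l:rotate} and H\"older's inequality,
$$
|M'|\le\sqrt r\,a_1\,p^{1/r}M^{1-1/r}+pa_2\le e\sqrt r\,a_1M_++pa_2,
$$
where the last step uses $p/M_+\le2p/q\le e^r$. Hence
$$
M_+(\theta)\le\bar q+\pi pa_2+e\sqrt r\,a_1\int_\theta^\pi M_+(\theta')\,d\theta',
$$
and Gr\"onwall's inequality completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:forster}}\label{a:main}

In this section, $\|\cdot\|$ without a subscript is the Euclidean norm of a vector, matrix or tensor. Call a family $(x_i)$ \emph{$\alpha$-bounded} if $\|\sum_iw_ix_i\|\le\alpha\|w\|$ for all $w$. This implies $\|x_i\|\le\alpha$. We use the following fact repeatedly:
\begin{equation}\label{eq:tensor}
(x_i)\text{ is $\alpha$-bounded and }\max_i\|y_i\|\le\eta
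\quad\Longrightarrow\quad(x_i\otimes y_i)\text{ is $\alpha\eta$-bounded}.
\end{equation}
Indeed, $\|\sum_iw_ix_i\otimes y_i\|^2=\sum_k\|\sum_iw_iy_{ik}x_i\|^2\le\alpha^2\sum_iw_i^2\|y_i\|^2$.

The next lemma combines a Hermite expansion with hypercontractivity, following \citet{Bonis} and \citet{FK}. We need to perturb the covariance as well as the mean.

\begin{lemma}\label{l:hermite}
Let $(\mu_i)$ be $\alpha$-bounded vectors with $\|\mu_i\|\le\mu$, and let $(E_i)$ be $\rho$-bounded symmetric matrices. Let $r\ge2$, $\sqrt{2r}\,\mu\le1/10$ and $2r\rho\le1/10$. Let $D_i$ be the density of $\N(\mu_i,I+E_i)$ relative to $\N(0,I)$, evaluated at $G\sim\N(0,I)$. Then, for $\|w\|\le1$,
$$
\Big\|\sum_iw_i(D_i-1-\mu_i^\top G)\Big\|_{L^r}\le r\big(\alpha\mu+\tfrac52\rho\big).
$$
\end{lemma}

\begin{proof}
Since $\|E_i\|_\op<1$, we have $D_i\in L^2$. Moreover,
$$
\E\big[D_i\exp(x^\top G-\|x\|^2/2)\big]=\exp(\mu_i^\top x+x^\top E_ix/2).
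$$
Comparing powers of $x$ shows that the degree-$k$ Hermite component of $D_i$ is $\langle T_{ik},\mathrm{He}_k(G)\rangle$, where $\mathrm{He}_k$ is the Hermite tensor and $T_{ik}$ is the symmetrization of
$$
\sum_{s+2d=k}\frac{\mu_i^{\otimes s}\otimes E_i^{\otimes d}}{s!\,d!\,2^d}.
$$
The components of degree $0$ and $1$ sum to $1+\mu_i^\top G$. For a symmetric tensor $T$, hypercontractivity \citep[Theorem~5.10]{Janson} gives $\|\langle T,\mathrm{He}_k(G)\rangle\|_{L^r}\le r^{k/2}\sqrt{k!}\,\|T\|$. Symmetrization does not increase norms.

By \eqref{eq:tensor}, the norm of $\sum_iw_i\mu_i^{\otimes s}\otimes E_i^{\otimes d}$ is at most $\alpha\mu^{s-1}$ if $d=0$ and $s\ge1$, and at most $\mu^s\rho^d$ if $d\ge1$. Using $(s+2d)!\le2^{s+4d}\,s!\,(d!)^2$, we bound the required norm by
$$
\sum_{s\ge2}\frac{r^{s/2}\alpha\mu^{s-1}}{\sqrt{s!}}+\sum_{s\ge0,\,d\ge1}(\sqrt{2r}\,\mu)^s(2r\rho)^d
\le\frac{r\alpha\mu}{0.9\sqrt2}+\frac{2r\rho}{0.81}.\qedhere
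$$
\end{proof}

Let $B(x)$ be the matrix with columns $P\Pi_ix$. It is linear in $x$, and $\Sigma(x)=B(x)B(x)^\top$, so $\nu(x)=\|B(x)\|_\op$ is a seminorm. The vectors $\Pi_ix$ are orthogonal and $\|P\Pi_i\|_\op\le\sqrt h$. Therefore
\begin{equation}\label{eq:B}
\nu(x)\le\|x\|_*,\qquad\|B(x)\|\le\sqrt h\,\|x\| .
\end{equation}

\begin{lemma}\label{l:stein}
Let the $\Pi_i\eps$ be independent with mean zero and $\|\eps\|_*\le K$, where $K>0$ is constant, and put $\kappa=\sqrt hK$. Fix $t>0$ and $L\ge100\ell$. Let $\G$ be a nonempty event, determined by $\eps$, on which
$$
\max\{\nu(\eps),\nu(\res)\}\le t-L\kappa\qquad\text{and}\qquad\|P\eps\|_*\le\sqrt{2\ell}\,\kappa .
$$
Given $\eps$, draw $Z$ from $\N(P\eps/t,\,I-\Sigma(\res)/t^2)$ on $\G$ and from $\N(0,I)$ on $\G^c$. Then $Z$ obeys $S\big(\ell,\ 17\ell/L,\ n\Prob(\G^c)/L\big)$.
\end{lemma}

\begin{proof}
Rescale so that $t=1$; then $\kappa\le1/L$. For $x\in\R^n$, let $\Gamma(x)=I-\Sigma((I-P)x)$. Write
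$$
b_i=P\Pi_i\eps,\qquad\eps^{(i)}=\eps-\Pi_i\eps,\qquad\Gamma=\Gamma(\eps),\qquad\Gamma_i=\Gamma(\eps^{(i)}).
$$
We always have $\|b_i\|\le\kappa$. On $\G$, the family $(b_i)$ is $1$-bounded, and $\Gamma\succeq L\kappa I$ because $1-\nu(\res)^2\ge1-\nu(\res)$. In particular, $Z$ has a density, and it is clearly integrable.

\medskip\noindent\emph{Step 1: the effect of deleting one cluster's error.}
Work on $\G$. Let $y_i=(I-P)\Pi_i\eps=\Pi_i\eps-b_i$, which is a $K$-bounded family. The residual of $\eps^{(i)}$ is $\res-y_i$, so
$$
\Gamma_i-\Gamma=B(\res)B(y_i)^\top+B(y_i)B(\res)^\top-\Sigma(y_i).
$$
Each of the first two families is $\kappa$-bounded, by \eqref{eq:B} and $\nu(\res)\le1$. For the third, expand
$$
\Sigma(y_i)=b_i(P\Pi_iy_i)^\top-(P\Pi_ib_i)b_i^\top+P\Big(\sum_k\Pi_kb_ib_i^\top\Pi_k\Big)P .
$$
The vectors $P\Pi_iy_i$, $P\Pi_ib_i$ and $b_i$ have norm at most $\kappa$, and the linear map $A\mapsto P(\sum_k\Pi_kA\Pi_k)P$ does not increase the Euclidean norm. By \eqref{eq:tensor}, each of these three families is $\kappa$-bounded. Thus $(\Gamma_i-\Gamma)$ is $5\kappa$-bounded.

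It follows that $\mu_i=-\Gamma^{-1/2}b_i$ and $E_i=\Gamma^{-1/2}(\Gamma_i-\Gamma)\Gamma^{-1/2}$ satisfy the hypotheses of Lemma~\ref{l:hermite} with
\begin{equation}\label{eq:params}
r=\ell,\qquad\alpha=(L\kappa)^{-1/2},\qquad\mu=(\kappa/L)^{1/2}\le1/L,\qquad\rho=5/L .
\end{equation}
In particular, $\Gamma_i\succ0$ on $\G$.

\medskip\noindent\emph{Step 2: an exact identity.}
Fix $u$ and $H$ as in the Stein property, and let $w_i=u^\top b_i$. Let $\Phi(x)$ be the mean of $H$ under $\N(Px,\Gamma(x))$ if $\Gamma(x)\succ0$, and zero otherwise. Since $w_i$ has mean zero and is independent of $\eps^{(i)}$,
\begin{equation}\label{eq:zero}
\E\sum_iw_i\Phi(\eps^{(i)})=0 .
\end{equation}
On $\G$, write $Z=P\eps+\Gamma^{1/2}G$ with $G\sim\N(0,I)$ independent of $\eps$, and define $D_i$ as in Lemma~\ref{l:hermite}. Since $P\eps^{(i)}=P\eps-b_i$, a change of measure gives $\Phi(\eps^{(i)})=\E[H(Z)D_i\mid\eps]$ on $\G$. Gaussian integration by parts gives
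$$
\E[(u^\top Z)H(Z)-\partial_uH(Z)\mid\eps]
=\E\Big[H(Z)\Big\{\sum_iw_i-u^\top\Sigma(\res)\Gamma^{-1/2}G\Big\}\Bigm|\eps\Big]
$$
on $\G$, while the left side vanishes on $\G^c$. Take expectations, subtract \eqref{eq:zero}, and use $\sum_iw_i\mu_i^\top=-u^\top\Sigma(\eps)\Gamma^{-1/2}$. We obtain
\begin{equation}\label{eq:identity}
\E[(u^\top Z)H(Z)-\partial_uH(Z)]=\E[\one_\G H(Z)\,\Xi]-\E\Big[\one_{\G^c}\sum_iw_i\Phi(\eps^{(i)})\Big],
\end{equation}
where
$$
\Xi=u^\top\{\Sigma(\eps)-\Sigma(\res)\}\Gamma^{-1/2}G-\sum_iw_i(D_i-1-\mu_i^\top G).
$$

\medskip\noindent\emph{Step 3: bounding the two terms.}
Condition on a value of $\eps$ in $\G$. By \eqref{eq:B},
$$
\|\Sigma(\eps)-\Sigma(\res)\|_\op\le\{\nu(\eps)+\nu(\res)\}\,\nu(P\eps)\le2\sqrt{2\ell}\,\kappa .
$$
The first part of $\Xi$ is thus centered Gaussian with standard deviation at most $2\sqrt{2\ell}\,\kappa\alpha\le2\sqrt{2\ell}/L$. Its $L^\ell$ norm is at most $2\sqrt2\,\ell/L$. Since $\|w\|\le\nu(\eps)\le1$, Lemma~\ref{l:hermite} and \eqref{eq:params} bound the $L^\ell$ norm of the second part by $13.5\,\ell/L$. Hence $\|\one_\G\Xi\|_{L^\ell}\le17\ell/L$, and H\"older's inequality handles the first term in \eqref{eq:identity}.

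For the second term, $|\Phi|\le\sup|H|$. Also $h\ge1/n$, so that
$$
\sum_i|w_i|\le\sqrt n\,\nu(\eps)\le\sqrt n\,K\le n\kappa\le n/L.\qedhere
$$
\end{proof}

Combining Lemma~\ref{l:stein} with Theorem~\ref{t:stable}, and using $17\pi e<150$, we find that the filter applied to $X\beta+tZ$ has
\begin{equation}\label{eq:fixed}
\E[\FDP_c]\le\{\bar q+n^2\Prob(\G^c)\}\exp(150\,\ell^{3/2}/L).
\end{equation}

We also need a concentration bound. If $x_i$ are independent centered Euclidean vectors with $\|x_i\|\le k_i$, then $\Prob(\|\sum_ix_i\|>s)\le2\exp\{-s^2/(2\sum_ik_i^2)\}$ \citep[Theorem~3.5]{Pinelis}. Take $x_i=\Pi_kP\Pi_i\eps$ and note that $\sum_i\|\Pi_kP\Pi_i\|^2=\operatorname{trace}(\Pi_kP)\le h$. For noise as in Lemma~\ref{l:stein} and every cluster $k$, this gives
\begin{equation}\label{eq:pinelis}
\Prob(\|\Pi_kP\eps\|>s)\le2\exp\{-s^2/(2\kappa^2)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}]
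Multiplying the clusters by independent uniform signs does not change the law of $\eps$. By conditioning, we may therefore assume that $\eps=\sum_is_i\Pi_ix$, with $x$ fixed and the $s_i$ independent uniform signs. Then $K=\|\eps\|_*$ and $\nu_0=\nu(\eps)$ are constants. If $K=0$, then $Y^\circ=X\beta$, and every null $W_j$ vanishes by \eqref{eq:reflect}. Assume $K>0$.

Let $\kappa=\sqrt hK$, $\gamma=\sqrt{2h\ell}$ and $\gamma_0=\min(\gamma,1/2)$. Choose a cluster $k$ with $\|\Pi_kx\|=K$, and define
$$
\G=\{\|P\eps\|_*\le\sqrt{2\ell}\,\kappa\},\qquad\G'=\{\|\Pi_kP\eps\|\le\gamma_0K\}.
$$
By \eqref{eq:pinelis} and \eqref{eq:leverage},
$$
\Prob(\G^c)\le2ne^{-\ell}=\frac{q\delta}{16n^2},\qquad
1-\Prob(\G')\le2\max\big(e^{-\ell},e^{-1/(8h)}\big)\le\frac{q\delta}{16}.
$$
On $\G$, we have $|\nu(\res)-\nu_0|\le\sqrt{2\ell}\,\kappa$ and $\|\res\|_*\le(1+\gamma)K$. On $\G'$, we have $\|\res\|_*\ge(1-\gamma_0)K$. On $\G\cap\G'$, therefore, $\hat\tau$ lies between the constants
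$$
\tau_-=\nu_0+\{(1-\gamma_0)\Lambda-\sqrt{2\ell}\}\kappa
\quad\text{and}\quad
\tau_+=\nu_0+\{(1+\gamma)\Lambda+\sqrt{2\ell}\}\kappa .
$$

Let $L=2\Lambda/5=1200\,\ell^{3/2}/\delta$. Then $\tau_-\ge\nu_0+\sqrt{2\ell}\,\kappa+L\kappa$, so Lemma~\ref{l:stein} applies to $\G$ for every $t\ge\tau_-$. For such $t$ and on $\G$, let $\psi(\eps,t)$ be the conditional mean of $\FDP_c$ given $\eps$ when Steps~3 and~4 are run with $\tau=t$. On $\G$, the response drawn in Step~3 has the conditional law of $X\beta+tZ$. Since $q_0=q-\delta$ gives $\bar q\le q(1-\delta/2)$, inequality \eqref{eq:fixed} yields
\begin{equation}\label{eq:eacht}
\E[\one_\G\,\psi(\eps,t)]\le q\Big(1-\frac\delta2+\frac\delta{16}\Big)e^{\delta/8}\qquad\text{for all }t\ge\tau_- .
\end{equation}

It remains to account for the dependence of $\tau$ on $\eps$. By \eqref{eq:constants},
$$
\frac{\tau_+}{\tau_-}\le1+\frac{2\gamma\Lambda+2\sqrt{2\ell}}L\le1+5\gamma+\frac\delta{8\ell}\le e^{\zeta\delta/8}.
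$$
On $\G\cap\G'$, the conditional density of $\tau$ is $\zeta^{-1}\hat\tau^{1/\zeta}t^{-1-1/\zeta}\one\{t\ge\hat\tau\}$. This is at most $e^{\delta/8}$ times the density of $\tau_-e^{\zeta\xi}$, which does not depend on $\eps$ and is supported on $[\tau_-,\infty)$. Integrating \eqref{eq:eacht} against the latter density, and using $\FDP_c\le1$ outside $\G\cap\G'$, we conclude that
$$
\E[\FDP_c]\le\frac{q\delta}8+q\Big(1-\frac\delta2+\frac\delta{16}\Big)e^{\delta/4}\le q\Big(1-\frac\delta4\Big)e^{\delta/4}\le q.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:forster}]
Let $x_1,\dots,x_n\in\R^p$ be the rows of $X$. Since any $p$ of them are linearly independent, the theorem of \citet{Forster} provides an invertible $A$ with
$$
\sum_{i=1}^n\frac{(Ax_i)(Ax_i)^\top}{\|Ax_i\|^2}=\frac npI .
$$
Take $D_{ii}=1/\|Ax_i\|$. The matrix $DXA^\top$ has unit rows, Gram matrix $(n/p)I$, and the same column space as $DX$. Every leverage of $DX$ is thus $p/n$. The model $DY=DX\beta+D\eps$ has sign-symmetric noise and the same $\beta$, so Theorem~\ref{t:main} applies.
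\end{proof}

\section{Proofs of Theorem~\ref{t:asymp} and Corollary~\ref{c:power}}\label{a:asymp}

\begin{proof}[Proof of Theorem~\ref{t:asymp}]
Rescale so that $\sigma=1$, and put $\kappa=\sqrt hK$. By \eqref{eq:lindeberg}, $\kappa\to0$. All bounds below are for large $n$.

\medskip\noindent\emph{Step 1: reduction to bounded noise.}
Let $r_i$ be the $i$th summand in \eqref{eq:lindeberg}. The truncated vector $\Pi_i\eps\,\one\{\|\Pi_i\eps\|\le K\}$ has a mean $m_i$ with $\|m_i\|\le r_i/K$. If $m_i\ne0$, replace the truncated vector by $-Km_i/\|m_i\|$, independently, with probability $\|m_i\|/(K+\|m_i\|)\le r_i/K^2$. The resulting vectors are independent, centered, and bounded by $K$.

They all agree with the originals outside an event of probability at most $2\sum_ir_i/K^2=o(1)$. The covariance of cluster $i$ changes by at most $3r_i$ in operator norm, so that of $P\eps$ changes by at most $3h\sum_ir_i=o(\kappa^2)$. We may thus assume that
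$$
\|\eps\|_*\le K,\qquad\|\E\,\Sigma(\eps)\|_\op=1+o(\kappa^2).
$$
By \eqref{eq:B}, $K\ge1-o(1)$, so $1/n\le h\le2\kappa^2\le\delta^4$. Hence $\ell\asymp\log n$, and \eqref{eq:constants} and \eqref{eq:lindeberg} give
\begin{equation}\label{eq:orders}
\ell^{3/2}\kappa=O(\delta^2\sqrt\vartheta),\qquad\Lambda\kappa=o(\delta),\qquad\delta\le\zeta\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: replacing $\tau$ by an independent scale.}
For independent centered symmetric $n\times n$ matrices with $\|A_i\|_\op\le R$ and $\|\sum_i\E A_i^2\|_\op\le v$, the matrix Bernstein inequality \citep[Theorem~1.4]{Tropp} gives
$$
\Prob\Big(\Big\|\sum_iA_i\Big\|_\op>s\Big)\le2n\exp\{-s^2/(2v+2Rs/3)\}.
$$
Apply this to $A_i=b_ib_i^\top-\E b_ib_i^\top$, where $b_i=P\Pi_i\eps$, with $R=\kappa^2$, $v=(1+o(1))\kappa^2$ and $s=2\sqrt\ell\,\kappa$. Together with \eqref{eq:pinelis}, it shows that
$$
\G=\big\{\|P\eps\|_*\le\sqrt{2\ell}\,\kappa,\ \ |\nu(\eps)-1|\le3\sqrt\ell\,\kappa\big\}
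$$
has $\Prob(\G^c)\le4ne^{-\ell}\le\delta/n^2$. By \eqref{eq:orders}, uniformly on $\G$, both $\nu(\eps)$ and $\nu(\res)$ equal $1+o(\delta^2)$, while $\|\res\|_*\le2K$ and $\hat\tau=1+o(\delta)$.

Let $\tau'$ have the law of $e^{\zeta\xi}$, independently of $\eps$. Then $\tau'\to1$ in probability, and $\Prob(\tau'<1+2\delta^2)\le2\delta^2/\zeta\to0$. On $\G$, the conditional laws of $\tau$ and $\tau'$ are within total variation distance $|\log\hat\tau|/\zeta=o(1)$.

For every $t\ge1+2\delta^2$, Lemma~\ref{l:stein} applies with $L=\delta^2/\kappa$, and $\ell^{3/2}/L=O(\sqrt\vartheta)$. Given $\tau'=t$, draw $Z$ as in that lemma; for smaller $t$, take $Z\sim\N(0,I)$. We can then couple $Y^\circ$ to equal $X\beta+\tau'Z$ with probability $1-o(1)$. Part~(a) follows from \eqref{eq:fixed}.

\medskip\noindent\emph{Step 3: coupling with a Gaussian vector.}
Condition on $\tau'=t\ge1+2\delta^2$. The bounds below are uniform in $t$. The vector $(I-P)Z$ is standard Gaussian on the range of $I-P$ and independent of $PZ$, so we set $(I-P)g=(I-P)Z$. Let $Z_k=v_k^\top Z$, where $v_1,\dots,v_p$ is an orthonormal basis of the range of $P$.

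Integrate Lemma~\ref{l:rotate} with $u=v_k$ over $[0,\pi/2]$. This shows that replacing $Z_k$ by an independent standard Gaussian changes the law of $Z$ by $O(\sqrt\vartheta)$ in total variation. Consequently, the conditional law of $Z_k$ given $Z_1,\dots,Z_{k-1}$ is at expected total variation distance $O(\sqrt\vartheta)$ from $\N(0,1)$. Coupling these laws maximally, for $k=1,\dots,p$ in turn, produces independent standard Gaussians $g_k=v_k^\top g$ with
$$
\Prob(Z_k\ne g_k)=O(\sqrt\vartheta).
$$
For smaller $t$, take $g=Z$. The conditional law of $g$ is $\N(0,I)$ for every $t$, so $g$ is independent of $\tau'$.

A union bound gives $\Prob(Z\ne g)=O(p\sqrt\vartheta)$, which proves the last claim of~(b). Finally, $v_k^\top\eps=\sum_iv_k^\top b_i$ has variance at most $1+o(1)$ and independent centered summands bounded by $\kappa$. Thus $\E Z_k^4=O(1)$. By the Cauchy--Schwarz inequality, $\E\|Z-g\|^2=O(p\,\vartheta^{1/4})=o(p)$, which completes the proof of~(b).
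\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:power}]
Since $Q$ has rank at most $2p$, Theorem~\ref{t:asymp}(b) gives
$$
\|W(Y^\circ)-W(X\beta+g)\|\le o_P(\sqrt p)+C|\tau'-1|\,\|Qg\|=o_P(\sqrt p).
$$
For each $\eta>0$, the two statistics therefore differ by more than $\eta$ in only $o_P(p)$ coordinates. By continuity, the three proportions computed from $W(Y^\circ)$ also converge to $G_+$, $G_-$ and $G_1$.

Fix $t$ with $G_-(t)<qG_+(t)$. With probability tending to one, \eqref{eq:threshold} holds at $t$ with $q_0=q-\delta$, and hence also at the smallest $|W_j(Y^\circ)|\ge t$. On this event, $\hat S\supseteq\{j:W_j(Y^\circ)\ge t\}$, so $|\hat S\setminus\mathcal H_0|/p\ge G_1(t)-o_P(1)$. Since $t$ was arbitrary subject to $G_-(t)<qG_+(t)$, the result follows.
\end{proof}

\end{document}
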